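\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathfrak R_T}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\cost}{\mathsf n}
\newcommand{\clip}{\operatorname{clip}}

\title{Memory--Batch Trade-offs in Lipschitz Bandits\\ below Logarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyu and Huang determined, up to a logarithmic factor, the minimax regret of
$d$-dimensional Lipschitz bandits with $T$ rounds, $B$ batches and
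$W\ge C_d\log T$ bits of memory. We extend the characterization to
exponentially smaller memory, $W\ge3\log_2\log T+O_d(1)$, for all
$B\gtrsim_d(\log T)/W+\log\log T$. The rate gains a fourth term, which depends
on the number of states $2^W$ and can exceed the three known terms by a power
of $T$. As a consequence, for every $W\ge1$, near-optimal regret takes
$\widetilde\Theta_d(1\vee T^{d/(d+2)}/W\vee T/4^W)$ batches. We also show that
the regret exponent changes at $\log_2\log T$ bits: with
$(1-\varepsilon)\log_2\log T$ bits it is the same as with one bit. If batch
boundaries are fixed in advance, minimax regret is $\Theta_d(T2^{-W/d})$ for
all $B\ge2$ and $W\le\frac18\log_2T$.
\end{abstract}

\section{Introduction}

A batched learner needs memory for two purposes: to carry conclusions from one
batch to the next, and to accumulate evidence while a batch is running. With
$C_d\log T$ bits the second task is easy, because a running sum fits in memory.
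With fewer bits, it becomes a separate source of regret.

For Lipschitz bandits on $[0,1]^d$, \citet{lyu} showed that the minimax regret
$\RR(B,W)$ with $B$ batches and $W\ge C_d\log(eT)$ bits is, up to a logarithmic
factor,
\begin{equation}\label{eq:Phi}
\Phi_T(B,W):=T^{\frac{d+1}{d+2}}\vee\frac{T^{\beta_{d,B}}}{B^2}\vee
T^{\frac{d+2}{d+3}}\bigl(1+(B-1)W\bigr)^{-\frac1{d(d+3)}},
\end{equation}
where $\beta_{d,B}:=(d+1)/\{(d+2)[1-(d+2)^{-B}]\}$. For $W=1$ they obtained the
different rate $\widetilde\Theta_d(TB^{-1/(d+2)})$. They left the range
$2\le W=o(\log T)$ open, for both fixed and adaptive batch boundaries. This is
the question we address:
\begin{center}
\emph{What is the minimax regret when a running sum does not fit in memory?}
\end{center}

In most of this range, the answer is neither of the two known rates. Write
$S:=2^W$ and
\begin{equation}\label{eq:Psi}
\Psi_T(B,W):=
\begin{cases}
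T\,(TS)^{-\frac1{d+4}}\,B^{-\frac1{d(d+4)}},& B\le(TS)^{d/(d+3)},\\[3pt]
T\,(TS)^{-\frac2{3(d+2)}}\,B^{-\frac1{3(d+2)}},& B\ge(TS)^{d/(d+3)}.
\end{cases}
\end{equation}

\begin{theorem}[Informal main theorem; see Theorem~\ref{thm:main}]
If $W\ge3\log_2\log T+C_d$ and $B\gtrsim_d(\log T)/W+\log\log T$, then
\[
\RR(B,W)=\widetilde\Theta_d\bigl(\Phi_T(B,W)\vee\Psi_T(B,W)\bigr).
\]
The lower bound needs neither condition and holds for every $W\ge1$.
\end{theorem}

The condition on $B$ is mild. If $(B-1)W=o(\log T)$, regret is $T^{1-o(1)}$
\citep[Appendix~A]{lyu}, and near-optimal regret takes order $\log\log T$
batches even with unlimited memory \citep{feng22}.

\paragraph{Contributions.}
\begin{enumerate}
\item[(i)] \textbf{Minimax regret down to doubly logarithmic memory.}
We prove a lower bound that is polynomially stronger than \eqref{eq:Phi} for
small memory, and a matching upper bound. They determine the batch complexity of
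near-optimal regret for every $W\ge1$. Up to logarithmic factors it is $T/4^W$
until $W$ reaches $(\log_2T)/(d+2)$.

\item[(ii)] \textbf{A transition at $\log_2\log T$ bits.}
The one-bit exponent persists up to $(1-\varepsilon)\log_2\log T$ bits, and the
exponent given by \eqref{eq:Psi} is attained from $(1+\varepsilon)\log_2\log T$
bits onward (Theorem~\ref{thm:transition}).

\item[(iii)] \textbf{Fixed boundaries.}
For $W\le\frac18\log_2T$ we determine the fixed-boundary regret up to constants
(Theorem~\ref{thm:fixed}).
\end{enumerate}

\subsection{Technique overview}

We ignore logarithmic factors here. \citet{lyu} test $r^{-d}$ actions to
accuracy $r$. Each test takes $r^{-2}$ pulls, and each pull has gap $s$, the
scale at which the learner can afford to discard regions. We keep these two
scales. What changes is the price of a test: with $S$ states and $m$ batches per
action, it is
\begin{equation}\label{eq:price}
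r^{-2}+\frac{r^{-3}}{S\sqrt m}.
\end{equation}
Batches are first spent on reducing $s$ to $B^{-1/d}$. Once $s=r$, they are
spent on raising $m$ to $Br^d$. These two uses give the two cases of
\eqref{eq:Psi}.

\paragraph{Lower bound: all local alternatives share one budget.}
A batch can sample many actions in any order, so a bound for a single test is
not enough. We consider all neighborhoods that a batch of length $N$ visits
fewer than $r^{-3}/S$ times. Summed over the corresponding alternatives, the
squared Hellinger distances of the final state are at most
$1\wedge r^2(SN)^{2/3}$. The proof combines an entropy potential for one run of
the learner with a potential for two independent runs. The second potential
controls relative changes in the probabilities of rare states.

\paragraph{Upper bound: keep the leading digits in the round index.}
Within a batch, we maintain an approximate running sum by giving each range of
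its values a time slot. The learner adds observations only in the matching slot,
so the round index supplies the leading digits. The slots are nested, and their
margins add across levels instead of multiplying. This keeps the overhead
polylogarithmic. Across batches, we accumulate weak outcomes in the batch
starting times, using the timing device of \citet{lyu}.

\section{Related work}

\paragraph{Lipschitz bandits and limited adaptivity.}
The sequential rate $T^{(d+1)/(d+2)}$ is classical \citep{kleinberg,bubeck}.
Batched bandits were developed for finitely many arms by \citet{perchet} and
\citet{gao}. \citet{feng22} treat the Lipschitz case, and \citet{feng26} removes
the need to know the zooming dimension. None of these papers limits memory.

\paragraph{Testing with few states.}
Deciding the sign of a coin's bias with a bounded-width branching program is the
coin problem \citep{brody,steinberger,bgw}. \citet{bgz} proved that, with $n$
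flips, the width needed changes from logarithmic to polynomial at bias
$n^{-1/3}$. The exponent three in \eqref{eq:price} is theirs, as is the idea of
evaluating a recursion without storing its stack. Our application also needs a
lower bound summed over many coins, and a test whose mean output is proportional
to a weak bias. We prove both directly. For very small memory we use the Fourier
bound of \citet{chrt}; see \citet{agrawal} for the relation between such bounds
and the coin problem.

\paragraph{Joint memory and adaptivity constraints.}
\citet{zhu} attain near-optimal Lipschitz regret sequentially with
$O_d(\log T)$ bits. \citet{huang} introduced the joint model for finitely many
arms, together with the entropy bound on boundary states. The closest work is
\citet{lyu}. We adapt three of its ideas: the two-scale hard family, the
composition of Hellinger bounds across batches, and the storage of data in batch
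starting times. The last two are used there for $W=1$.

\section{Model and minimax regret}

\subsection{Batched policies with limited memory}\label{sec:model}

We work in the model of \citet{lyu}, with integers $d\ge1$, $1\le B\le T$ and
$W\ge0$.

\paragraph{Lipschitz bandits.}
The action space is $\X=[0,1]^d$ with the sup norm. The unknown mean
$f:\X\to[0,1]$ is one-Lipschitz, with maximum $f^\star$. Playing $A_t$ returns a
fresh reward $Y_t\in[0,1]$, whose law depends only on $A_t$ and has mean
$f(A_t)$. The gap of $x$ is $f^\star-f(x)$. Regret is the sum of the gaps of
$A_1,\dots,A_T$.

\paragraph{Policies.}
A policy has a public seed $\omega$, a state $M_t\in\{0,1\}^W$, and at most $B$
batches. Batch $b$ consists of rounds $\tau_b<t\le\tau_{b+1}$, where $\tau_0=0$.
Its endpoint and all its actions are measurable functions of
$(b,\omega,\tau_b,M_{\tau_b})$. The state $M_t$ is a measurable function of
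$(b,t,\omega,M_{t-1},A_t,Y_t)$. Boundaries are \emph{fixed} if they depend only
on $\omega$.

The model does not charge for the schedule of the current batch, so we also let
the update read $\tau_b$. Our lower bounds allow this.
Appendix~\ref{app:register} shows that our policies can do without it.

\paragraph{Minimax regret.}
$\RR(B,W)$ is the infimum over policies of the worst-case expected regret, and
$\RR^{\rm fix}(B,W)$ is its analogue for fixed boundaries. We write
$\ell:=\log(eT)$, $S:=2^W$ and $\alpha_d:=(d+1)/(d+2)$. Constants $c,C$ are
absolute and $c_d,C_d$ depend only on $d$; their values may change from line to
line. A tilde hides powers of $\ell$. A dyadic number is one of
$1,\frac12,\frac14,\dots$. We always assume that $T$ exceeds a constant $T_d$.

\subsection{Minimax regret bounds}

We use the following results of \citet[Theorems~3.1 and~6.1, Appendix~E]{lyu}:
\begin{gather}
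\RR(B,W)\ge c_d\Phi_T(B,W)\ \text{ for all }W,\qquad
\RR(B,W)\le C_d\ell\,\Phi_T(B,W)\ \text{ for }W\ge C_d\ell,\label{eq:known}\\
\RR(B,1)\le C_dT(\ell/B)^{1/(d+2)},\qquad
\RR^{\rm fix}(B,W)\ge c_dT2^{-W/d}.\label{eq:known2}
\end{gather}

\begin{theorem}[Minimax regret below logarithmic memory]\label{thm:main}
For all $B$ and all $W\ge1$,
\begin{equation}\label{eq:lower}
\RR(B,W)\ge c_d\bigl[\Phi_T(B,W)\vee\ell^{-1}\Psi_T(B,W)\bigr].
\end{equation}
If $2^W\ge C_d\ell^3$ and $B\ge C_d(\ell/W+\log\ell)$, then
\begin{equation}\label{eq:upper}
\RR(B,W)\le C_d\ell^7\bigl[\Phi_T(B,W)\vee\Psi_T(B,W)\bigr].
\end{equation}
\end{theorem}

\paragraph{Dominant terms and resource tradeoffs.}
For real $B\ge1$, let $\rho_0(B)$ and $\rho(B)$ solve $F^0_B(r)=T$ and
$F_B(r)=TS$, respectively, where
\begin{equation}\label{eq:F}
F^0_B(r):=(r\vee B^{-1/d})\,r^{-d-3},\qquad
F_B(r):=\frac{(r\vee B^{-1/d})\,r^{-d-4}}{(1\vee Br^d)^{1/2}}.
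\end{equation}
Both functions are continuous, decreasing in $r$, and nonincreasing in $B$.
Solving on each side of $r=B^{-1/d}$ gives
\[
T\rho_0(B)=T^{\alpha_d}\vee T^{\frac{d+2}{d+3}}B^{-\frac1{d(d+3)}},\qquad
T\rho(B)=\Psi_T(B,W).
\]
For $B\ge C_d\log\ell$ and $1\le W\le C_d\ell$, the first quantity is $\Phi_T$
up to logarithmic factors. Moreover, $\rho(B)\le\rho_0(B)$ exactly when
\[
S\ge(TB^{1/d})^{1/(d+3)}\wedge\sqrt{T/B}.
\]
Up to logarithmic factors, this is the number of states at which the three-term
formula \eqref{eq:Phi} becomes correct. It is largest at $B=T^{d/(d+2)}$, where
it equals $T^{1/(d+2)}$. Table~\ref{tab} gives an example.

\begin{table}[ht]
\centering
\caption{Minimax regret for $d=1$ and $B\asymp\sqrt T$, up to $T^{o(1)}$. For
$2\le W=o(\log T)$, the earlier bounds were $T^{2/3}$ from below and $T^{5/6}$
from above.}\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
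Memory & Regret\\
\midrule
$1\le W\le(1-\varepsilon)\log_2\log T$ & $T^{5/6}$\\
$(1+\varepsilon)\log_2\log T\le W=o(\log T)$ & $T^{13/18}$\\
$W\sim w\log_2T$, \ $0<w\le1/4$ & $T^{13/18-2w/9}$\\
$W\ge\frac14\log_2T$ & $T^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Batch complexity.}
Let $\mathcal B_T(W)$ be the least $B$ with
$\RR(B,W)\le\varrho_d\ell^7T^{\alpha_d}$, where $\varrho_d$ is a large constant.

\begin{corollary}[Batch complexity for every memory budget]\label{cor:batch}
For every $W\ge1$,
\[
\mathcal B_T(W)=\widetilde\Theta_d\Bigl(1\vee\frac{T^{d/(d+2)}}W\vee
\frac T{4^W}\Bigr).
\]
\end{corollary}
The proof is in Appendix~\ref{app:cor}.

\section{Lower bounds}\label{sec:lower}

Since $F_B(r)\le r^{-d-4}$ for $r\le1$, we have $\rho(B)\le(TS)^{-1/(d+4)}$.
Thus $\Psi_T\le T^{\alpha_d}$ when $S\ge T$. By \eqref{eq:known}, it remains to
prove $\RR(B,W)\ge c_d\Psi_T/\ell$ for $2\le S\le T$.

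\subsection{The information in one batch}

A \emph{program} with $S$ states and length $N$ starts in a fixed state and
reads bits $Y_1,\dots,Y_N$, updating by $M_t=\mathsf u_t(M_{t-1},Y_t)$. Under
Bernoulli rewards, each batch is such a program once the seed and the earlier
boundary states are fixed. Its inputs are independent, because its actions are
chosen at its start.

Let the inputs have mean vector $\mu\in[1/4,3/4]^N$, and fix a set of accepting
final states. Let $p_t(m)$ be the probability that $M_t=m$, and let $q_t(m)$ be
the probability of acceptance starting from state $m$ at time $t$. Define
\[
\epsilon_t(m):=q_t(\mathsf u_t(m,1))-q_t(\mathsf u_t(m,0)),\qquad
D_t:=\sum_mp_{t-1}(m)|\epsilon_t(m)|.
\]

\begin{lemma}[Relative sensitivity]\label{lem:sens}
If the acceptance probability $\pi=\pi(\mu)$ is positive, then
\begin{equation}\label{eq:sens}
\|D\|_{3/2}\le8S^{1/3}\,\pi\log^{2/3}(1/\pi).
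\end{equation}
Consequently, for every $\mu'\in[1/4,3/4]^N$,
\begin{equation}\label{eq:lip}
\bigl|\log^{1/3}(1/\pi(\mu))-\log^{1/3}(1/\pi(\mu'))\bigr|
\le3S^{1/3}\|\mu-\mu'\|_3.
\end{equation}
\end{lemma}

The factor $\pi$ in \eqref{eq:sens} lets us sum over final states without losing
a power of $S$. Write $H^2(Q,Q'):=\sum_o(\sqrt{Q(o)}-\sqrt{Q'(o)})^2$. Total
variation distance is at most $H$.

\begin{lemma}[A shared budget for local alternatives]\label{lem:batch}
Let $S,N\le T$ and $r\le1$. Suppose the vectors $\mu^v\in[1/4,3/4]^N$ differ
from $\mu$ on pairwise disjoint sets of at most $n$ coordinates, and by at most
$r$ in each coordinate. Let $Q,Q_v$ be the laws of $M_N$ under $\mu,\mu^v$.
There is an absolute constant $c_0>0$ such that, if $n\le c_0/(S\ell^2r^3)$,
then
\[
\sum_vH^2(Q,Q_v)\le C\ell^{4/3}r^2(Sn)^{2/3}+1/T.
\]
\end{lemma}
Appendix~\ref{app:lower} proves both lemmas.

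\subsection{Two-scale hard family}

Let $r,s$ be dyadic with $4r\le s$. Divide $\X$ into $s^{-d}$ cubes $P_j$ of
side $s$. For $V\in\{0,1\}^{s^{-d}}$, define the base mean by
\[
f_V(x):=\tfrac12-(1-V_j)\min\{s/4,\operatorname{dist}(x,\partial P_j)\},
\qquad x\in P_j.
\]
Tile the central cube of side $s/2$ in $P_j$ by cubes of side $2r$. Denote their
interiors by $U_{j,i}$ and their centers by $z_{j,i}$. In total there are
$K:=(4r)^{-d}$ such neighborhoods. For $v=(j,i)$ with $V_j=1$, the local
alternative is $f_V(x)+(r-\|x-z_v\|_\infty)_+$. All rewards are Bernoulli.

Each mean is one-Lipschitz on every $P_j$ and equals $1/2$ on their boundaries,
so it is one-Lipschitz on $\X$. Its values lie in $[1/4,3/4]$. Under alternative
$v$, the gap outside $U_v$ is at least $r$. Under $f_V$, the gap on $U_{j,i}$ is
$s/4$ if $V_j=0$.

Fix a policy, and let $\mathcal R$ be its largest expected regret on this
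family. Let $N_v$ count the visits to $U_v$, and let $\PP_V$ be the law under
$f_V$. Let $\mathbf M$ list the states at the $B-1$ inner boundaries, with fixed
padding once the horizon is reached. By induction over batches,
$(\omega,\mathbf M)$ determines all boundaries and actions.

\begin{lemma}[Forced visits]\label{lem:visits}
Fix $V$ and $0<n\le T/2$. Call a batch \emph{light} for $v$ if it visits $U_v$
at most $n$ times. Let $\eta\ge0$ be concave on $[0,T]$. Suppose that, for every
seed and boundary history, the squared Hellinger distances between the base and
alternative laws of the next boundary state sum to at most $\eta(N)$. Here $N$
is the batch length, and the sum is over the alternatives for which the batch is
light. Then
\[
\frac1K\sum_{(j,i):V_j=1}\PP_V(N_{j,i}\le n)
\le\frac{2\mathcal R}{Tr}+\sqrt{\frac{4B\eta(T/B)}K}.
\]
\end{lemma}

\begin{proof}
We use the following chain rule \citep[Appendix~E.1]{lyu}. If $P,P'$ are laws
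of a finite sequential record with common support and conditional kernels
$P_b,P'_b$, then $H^2(P,P')\le4\E_P\sum_bH^2(P_b,P'_b)$. This also holds when
the record includes a common independent seed.

Let $P$ and $P^v$ be the laws of $(\omega,\mathbf M)$ under the base mean and
alternative $v$. Let $\widetilde P^v$ use the kernel of $P^v$ in batches that
are light for $v$, and that of $P$ otherwise. The supports agree, since every
reward string has positive probability. The chain rule and concavity give
$\sum_vH^2(P,\widetilde P^v)\le4B\eta(T/B)$.

On a record with $N_v\le n$, every batch is light for $v$, and regret under
alternative $v$ is at least $Tr/2$. Hence
$\widetilde P^v(N_v\le n)=P^v(N_v\le n)\le2\mathcal R/(Tr)$, and so
$P(N_v\le n)\le2\mathcal R/(Tr)+H(P,\widetilde P^v)$. Sum over $v$ and apply
Cauchy--Schwarz.
\end{proof}

\subsection{A regret lower bound from the number of states}

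\begin{lemma}[Two-scale lower bound with $S$ states]\label{lem:lower}
Let $n:=\min\{T/2,\,c_0/(S\ell^2r^3)\}$. Suppose that, for a small enough $c_d$,
\begin{equation}\label{eq:light}
r^d\Bigl(1+B\min\bigl\{1,\ \ell^{4/3}r^2(ST/B)^{2/3}\bigr\}\Bigr)\le c_d.
\end{equation}
\begin{enumerate}
\item[(a)] If $Kn\ge2T$, then $\RR(B,W)\ge Tr/8$.
\item[(b)] If $s^{-d}\ge6BW$, then $\RR(B,W)\ge\min\{Tr,sKn\}/48$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:batch}, we may apply Lemma~\ref{lem:visits} with
$\eta(N)=C\ell^{4/3}r^2(S(n\wedge N))^{2/3}+1/T$. By \eqref{eq:light}, its
right side is at most $2\mathcal R/(Tr)+1/8$.

For (a), take $V\equiv1$. At most $T/n\le K/2$ neighborhoods receive more than
$n$ visits, so $1/2\le2\mathcal R/(Tr)+1/8$.

For (b), draw $V$ uniformly. Each $(j,i)$ with $V_j=0$ and $N_{j,i}>n$
contributes at least $sn/4$ to regret. Therefore
\[
\frac1K\sum_{j,i}\PP\bigl(\mathbf1\{N_{j,i}>n\}\ne V_j\bigr)
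\le\frac{2\mathcal R}{Tr}+\frac18+\frac{4\mathcal R}{sKn}.
\]
If $\mathcal R<\min\{Tr,sKn\}/48$, the right side is below $1/4$. For some fixed
$i$, the bits $\mathbf1\{N_{j,i}>n\}$ then predict the bits $V_j$ with average
error at most $1/4$. These predictions are functions of $(\omega,\mathbf M)$.
Fano's inequality for each bit, and concavity of the binary entropy $h_2$, give
\[
(B-1)W\ge I(V;\mathbf M\mid\omega)\ge s^{-d}(1-h_2(1/4))\ge s^{-d}/6\ge BW,
\]
with information measured in bits. This is a contradiction.
\end{proof}

\paragraph{Completing the lower bound.}
Write $\rho=\rho(B)$. Let $r$ be the largest dyadic number at most
$\kappa\rho/\ell$, where $\kappa>0$ is a small constant depending on $d$.

Suppose first that $B\le(TS)^{d/(d+3)}$. Then $B\rho^d\le1$, which gives
\eqref{eq:light}. Let $s$ be the largest dyadic number at most $(6BW)^{-1/d}$.
Since $W\le2\ell$, we have $s\ge B^{-1/d}/(24\ell)\ge4r$. If $n=T/2$, then
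$sKn\ge Tr$. Otherwise,
\[
sKn\ge c_d\frac{B^{-1/d}r^{-d-3}}{S\ell^3}
\ge c_d\frac{B^{-1/d}\rho^{-d-3}}S=c_dT\rho.
\]
Part (b) gives $\RR(B,W)\ge c_dT\rho/\ell$.

Suppose next that $B\ge(TS)^{d/(d+3)}$. Then $\rho^{d+2}B(ST/B)^{2/3}=1$, which
again gives \eqref{eq:light}, and also $\rho^{-d-3}\ge TS$. Take $s=1$. Either
$Kn=KT/2$ or $Kn\ge c_04^{-d}\kappa^{-d-3}T$. For small $\kappa$ both are at
least $2T$, so part (a) gives the same bound. This proves \eqref{eq:lower}.

\section{Upper bounds}\label{sec:upper}

\subsection{Amplifying a bias within one batch}

In this section programs read signs in $\{-1,1\}$, and their transitions may use
fresh randomness from the seed.

\begin{definition}[Amplifier]
Let $G\ge1$ and $0<\delta\le1$. A \emph{$(G,\delta)$-amplifier} is a program
whose final state is a sign $\sigma$, such that on i.i.d.\ inputs of any mean
$\theta$,
\[
\operatorname{sgn}(\theta)\,\E\sigma\ge\min\{1,G|\theta|\}-\delta.
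\]
\end{definition}

\begin{lemma}[Amplifiers with few states]\label{lem:amp}
Let $L:=\log(eG/\delta)$.
\begin{enumerate}
\item[(a)] For every integer $w\ge CL^3$, there is a $(G,\delta)$-amplifier with
$w$ states and length at most $CL^5(G^2+G^3/w)$.
\item[(b)] For every $\varepsilon>0$, there is one with at most $C_\varepsilon L$
states and length at most $C_\varepsilon L^CG^{3+\varepsilon}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:amp}. Part (b) is a variant of the recursive
majority of \citet{bgz}, and is needed only in Section~\ref{sec:small}. To use
both parts, we assume that $W\ge4$ and that $\chi\ge1$ satisfies the following.
\begin{equation}\label{eq:chi}
\parbox{.85\linewidth}{For every $G\in[1,T]$, there is a $(G,T^{-2})$-amplifier
with $S/2$ states and length at most $\chi\,(G^2+G^3/S)$.}
\end{equation}
When $S\ge C\ell^3$, part (a) gives $\chi=C\ell^5$.

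\subsection{Tests within and across batches}\label{sec:tests}

A \emph{register policy} makes a fixed number $Q$ of queries, each of
deterministic positive length. It keeps an integer $z_i\ge0$ between queries,
with $z_0$ fixed. The pair $(i,z_i)$ specifies the actions of query $i$ and an
$S$-state randomized computation on their rewards. This pair and the final state
determine $z_{i+1}$. After the last query, the policy repeats an action
determined by $z_Q$. The next lemma abstracts the construction of
\citet[Appendix~E.2]{lyu}; see Appendix~\ref{app:register} for its proof.

\begin{lemma}[A register in the batch starting times]\label{lem:register}
Suppose that $z_{i+1}\ge z_i-g_i$ on every path, for deterministic integers
$g_i\ge0$. Then the register policy can be run with $W$ bits and $2Q+1$ batches
by inserting waiting rounds after each query. After query $i$, these rounds may
play any action determined by $(i,z_i)$. The waiting rounds that follow queries
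$0,\dots,i$ number at most $z_{i+1}+\sum_{j\le i}(1+g_j)$ in total.
\end{lemma}

A \emph{test} $(x,\lambda,u)$, with $1/T\le u\le1$, is \emph{correct} if it is
positive when $f(x)\ge\lambda+u$ and negative when $f(x)\le\lambda-u$. To run
it, pull $x$ and convert each reward $Y$ into a random sign with conditional
mean $Y-\lambda$. Use the constant sign $1$ if $\lambda<0$, and $-1$ if
$\lambda>1$. In the two cases that matter, the signs have mean at least $u$ and
at most $-u$, respectively. We process them in two ways.

\emph{Scans.} A scan runs a fixed list of tests in one query, each with a
$(1/u,T^{-2})$-amplifier. Each test carries one of at most $S/2$ labels. At the
first positive outcome, the state becomes that test's label and stays there. The
scan thus uses $S$ states and returns the first positive label, if there is one.

\emph{Split tests.} Given an integer $a\ge2$, let $a_u:=a\wedge u^{-1}$. Make
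$\lceil16a_u^2\ell\rceil$ queries, each running a $(1/(ua_u),T^{-2})$-amplifier.
Add their outputs to a counter in the register, absorbed at
$\pm\lceil2a_u\ell\rceil$. The test is positive if the final count is positive.
Each output has mean at least $1/(2a_u)$ in the correct direction. By the
gambler's ruin formula, absorption at the wrong end has probability at most
$e^{-2\ell}$. By Hoeffding's inequality, the same bound holds for the event that
the unstopped sum fails to have the correct sign.

In both cases, each test is incorrect with conditional probability at most
$T^{-2}$. With $a=1$ for scans, it uses at most
\[
\cost(u):=C\chi\ell\Bigl(u^{-2}+\frac{u^{-3}}{aS}\Bigr)
\]
pulls. For split tests, this follows from $u^{-3}/a_u\le u^{-3}/a+u^{-2}$.

\subsection{A two-scale policy}

\begin{lemma}[Two-scale upper bound with $S$ states]\label{lem:upper}
Assume \eqref{eq:chi}. Let $r,s$ be dyadic with $T^{-1/3}\le r\le s$, and let
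$a\ge1$ be an integer, with $a=1$ unless $s=r$. There is a $W$-bit policy with
at most $C_d\ell^3s^{-d}a^2$ batches and expected regret at most
\begin{equation}\label{eq:fixedscale}
C_d\chi\ell\Bigl[sr^{-d}\Bigl(r^{-2}+\frac{r^{-3}}{aS}\Bigr)+Tr\Bigr].
\end{equation}
If $s=a=1$, then $C_d(\ell/W+\log\ell)$ batches suffice. In that case
$C_d(1+\ell/W)$ batches suffice for $S$ times the bound \eqref{eq:fixedscale}.
\end{lemma}

\paragraph{Construction.}
The $u$-grid of a cube is the set of midpoints of its subcubes of side $u$. The
register holds a level $\lambda$, initially $0$, and a witness $y$, initially
the center of $\X$. In phase $p=1,\dots,\log_2(1/r)$, set $r_p:=2^{-p}$ and
$s_p:=s\vee r_p$. Process each dyadic cell $P$ of side $s_p$, with midpoint
$x_P$, as follows.
\begin{enumerate}
\item \emph{Screen.} Run the tests $(x_P,\lambda-2u,u)$ for
$u=1,\frac12,\dots,s_p$. After a negative outcome, the remaining queries for $P$
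keep their lengths, play $y$, and are ignored.
\item \emph{Improve.} Do the following twice. Run the tests
$(x,\lambda+5r_p,r_p)$ for all $x$ in the $r_p$-grid of $P$. If one is positive
and $\lambda+4r_p\le1$, replace $(\lambda,y)$ by $(\lambda+4r_p,x_P)$.
\end{enumerate}
For $a=1$, each screening test and each repetition of step 2 is one scan. For
$a\ge2$, the grid in step 2 is a single point, and all tests are split tests.
Waiting rounds play $y$. After the last phase, a search among the points within
$s/2$ of $y$ selects the action for the remaining rounds.

The witness changes only when $\lambda$ increases. With $\lambda$ as the leading
digit of the register, these changes never decrease the register, which keeps
the waiting time small. Appendix~\ref{app:policy} gives the analysis.

\paragraph{Completing the upper bound.}
By \eqref{eq:known}, we may assume $W\le C_d\ell$. Let
$B':=1\vee B/(C_d\ell^3)$, with the constant of Lemma~\ref{lem:upper}. Obtain
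$r$ by rounding $\rho_0(B')\vee\rho(B')$ up to a dyadic number, and $s$ by
rounding $r\vee B'^{-1/d}$ up in the same way. Put
$a:=\lfloor(1\vee B'r^d)^{1/2}\rfloor$.

Then $r\ge T^{-1/3}$ and $s^{-d}a^2\le B'$, and $a\ge2$ implies $s=r$. If
$B'=1$, then $s=a=1$ and we use the few-batch version of the lemma. In either
case the policy has at most $B$ batches. By \eqref{eq:F},
\[
sr^{-d-2}\le2rF^0_{B'}(r)\le2Tr,\qquad
\frac{sr^{-d-3}}{aS}\le\frac{4rF_{B'}(r)}S\le4Tr.
\]
The functions $\rho_0$ and $\rho$ are continuous and piecewise powers of $B$,
with exponents in $[-1/4,0]$. Replacing $B'$ by $B$ therefore gives
\begin{equation}\label{eq:general}
\RR(B,W)\le C_d\chi\ell^{7/4}\,T\bigl(\rho_0(B)\vee\rho(B)\bigr).
\end{equation}
Since $T\rho_0(B)\le W^{1/4}\Phi_T(B,W)$ and $\chi=C\ell^5$, this proves
\eqref{eq:upper}.

\section{Minimax regret with very few bits}\label{sec:small}

Theorem~\ref{thm:main} is tight from about $3\log_2\log T$ bits onward. The next
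result locates the point at which the one-bit exponent ceases to apply.

\begin{theorem}[Transition at $\log_2\log T$ bits]\label{thm:transition}
\leavevmode
\begin{enumerate}
\item[(a)] For $2\le S\le T$ and all $B$,
\[
\RR(B,W)\ge c_d(C\ell)^{-S-1}\,TB^{-1/(d+2)}.
\]
Hence $\RR(B,W)=T^{1+o(1)}B^{-1/(d+2)}$ whenever $2\le S=o(\ell/\log\ell)$. For
constant $W$, this rate is tight up to powers of $\ell$.
\item[(b)] If $S/\ell\to\infty$, $W=o(\ell)$ and $BW\ge C_d\ell$, then
\[
\RR(B,W)=T^{o(1)}\cdot
\begin{cases}
T^{\frac{d+3}{d+4}}B^{-\frac1{d(d+4)}},&B\le T^{d/(d+3)},\\[2pt]
T^{\frac{3d+4}{3d+6}}B^{-\frac1{3d+6}},&B\ge T^{d/(d+3)}.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Like the one-bit result of \citet{lyu}, these rates rely on the model's
convention that the clock is not charged to memory. With fixed boundaries the
clock carries no information about rewards. The limit is then the number of
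actions that the state can name.

\begin{theorem}[Fixed boundaries]\label{thm:fixed}
For $B\ge2$ and $0\le W\le\frac18\log_2T$,
\[
\RR^{\rm fix}(B,W)=\Theta_d(T2^{-W/d}).
\]
\end{theorem}
Appendix~\ref{app:small} proves both theorems.

\section{Conclusion}

Below logarithmic memory, regret depends on the number of states available
inside a batch as well as on the number of bits passed between batches. The
first dependence adds one term to the minimax rate, and determines the batch
complexity of near-optimal regret for all remaining memory budgets.

For $W=o(\log T)$ and adaptive boundaries, our results leave the regret exponent
undetermined in two windows: $W=(1+o(1))\log_2\log T$ and $BW=\Theta(\log T)$.
It is also undetermined when $W$ is a small constant multiple of $\log T$ and
$B=O(\log\log T)$. We have not optimized the factor $\ell^7$; for
$W\ge C_d\ell$, the bound \eqref{eq:known} has the smaller factor $\ell$.

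\appendix

\section{Lower-bound proofs}\label{app:lower}

\subsection{Relative sensitivity}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
The process $X_t:=q_t(M_t)$ is a martingale with $X_0=\pi$ and $X_N\in\{0,1\}$.
For a pair $(t,m)$, write $p=p_{t-1}(m)$ and $q=q_{t-1}(m)$. Let $l\le h$ be the
two possible values of $X_t$ given $M_{t-1}=m$, and put
$\Delta=h-l=|\epsilon_t(m)|$. Then $q\ge h/4$ and $\mu_t(1-\mu_t)\ge3/16$. All
sums below run over the pairs with $\Delta>0$.

\emph{One run.} Let $\varphi(x):=x\log x$. Since $\varphi(x)-x^2/(2h)$ is convex
on $[0,h]$,
\begin{equation}\label{eq:jensen}
\E[\varphi(X_t)\mid M_{t-1}=m]-\varphi(q)\ge\frac{3\Delta^2}{32h}.
\end{equation}
Summing, and using $\varphi(X_N)=0$, gives
\begin{equation}\label{eq:one}
\sum p\,\Delta^2/h\le\tfrac{32}3\,\pi\log(1/\pi).
\end{equation}

\emph{Two runs.} Let $(M'_t,X'_t)$ be an independent copy, and define
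\[
\Upsilon(x,y):=\max\{y\varphi(x),x\varphi(y)\}
=\tfrac12\bigl[y\varphi(x)+x\varphi(y)+xy\,|\log(x/y)|\bigr],
\]
with value zero when $xy=0$. This function is convex in each argument
separately. Given $(M_{t-1},M'_{t-1})$, the variables $X_t$ and $X'_t$ are
independent, so the conditional expected increment of $\Upsilon(X_t,X'_t)$ is
nonnegative. If $M_{t-1}=M'_{t-1}=m$, this increment equals
\[
q\bigl(\E[\varphi(X_t)\mid M_{t-1}=m]-\varphi(q)\bigr)
+\mu_t(1-\mu_t)\,hl\log(h/l).
\]
By \eqref{eq:jensen} and $\log(h/l)\ge\Delta/h$, it is at least
$\frac3{128}\Delta^2+\frac3{16}l\Delta\ge\frac3{128}h\Delta$. Both runs are at
$m$ with probability $p^2$. The potential starts at $\pi^2\log\pi$ and ends at
zero, so
\begin{equation}\label{eq:two}
\sum p^2h\Delta\le\tfrac{128}3\,\pi^2\log(1/\pi).
\end{equation}

\emph{Combining the bounds.} Cauchy--Schwarz applied to \eqref{eq:one} and
\eqref{eq:two} gives
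\[
\sum(p\Delta)^{3/2}\le\tfrac{64}3\,\pi^{3/2}\log(1/\pi).
\]
Each $D_t$ is a sum of at most $S$ terms $p\Delta$, so
$D_t^{3/2}\le S^{1/2}\sum_m(p\Delta)^{3/2}$. As $(64/3)^{2/3}<8$, this proves
\eqref{eq:sens}.

If $\pi=1$, the program accepts every input and \eqref{eq:lip} is trivial.
Otherwise $0<\pi<1$ throughout $[1/4,3/4]^N$. Since
$|\partial\pi/\partial\mu_t|\le D_t$, the gradient of $\log^{1/3}(1/\pi)$ has
$3/2$-norm at most $\frac83S^{1/3}$. Integrating along the segment from $\mu$ to
$\mu'$ and using H\"older's inequality gives \eqref{eq:lip}.
\end{proof}

\subsection{Summing over alternatives}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Put $L:=4\ell$ and $\gamma:=r(Sn)^{1/3}$. With $c_0:=1/(16\cdot15^3)$, the
hypothesis says $\gamma\le L^{-2/3}/15$. Let $I_v$ be the set of coordinates on
which $\mu^v\ne\mu$, and let $p^v_t$ be the law of $M_t$ under $\mu^v$.

We first show that
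\begin{equation}\label{eq:dom}
p^v_t(m)\le e\,p_t(m)+e^{-L}\qquad\text{for all }t,m,v.
\end{equation}
Suppose $p^v_t(m)\ge e^{-L}$, and put $x:=\log^{1/3}(1/p^v_t(m))\le L^{1/3}$.
Apply \eqref{eq:lip} to the first $t$ steps, with $m$ as the accepting state.
This gives
\[
\log(1/p_t(m))\le(x+3\gamma)^3\le x^3+9\gamma\bigl(\tfrac65L^{1/3}\bigr)^2
\le x^3+1,
\]
and \eqref{eq:dom} follows.

Now make a single final state $o$ accepting. Write $\pi=Q(o)$ and
$\pi_v=Q_v(o)$. We may assume $\pi>0$, since otherwise every $\pi_v$ is zero.
Changing the input means one at a time, from first to last, gives
\[
\pi_v-\pi=\sum_{t\in I_v}(\mu^v_t-\mu_t)\sum_mp^v_{t-1}(m)\epsilon_t(m),
\]
where $\epsilon_t$ is computed under $\mu$. By \eqref{eq:dom} and H\"older's
inequality, $|\pi_v-\pi|\le a_v+b_v$, where
\[
a_v:=e\,rn^{1/3}\Bigl(\sum_{t\in I_v}D_t^{3/2}\Bigr)^{2/3},\qquad
b_v:=|I_v|Se^{-L}.
\]
The sets $I_v$ are disjoint, so $\sum_vb_v\le NSe^{-L}$ and, by \eqref{eq:sens},
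\[
\sum_va_v^2\le e^2r^2n^{2/3}\|D\|_{3/2}^2
\le64e^2\gamma^2\pi^2\log^{4/3}(1/\pi).
\]
Moreover,
\[
(\sqrt{\pi_v}-\sqrt\pi)^2\le\min\{(\pi_v-\pi)^2/\pi,\ |\pi_v-\pi|\}
\le4a_v^2/\pi+2b_v.
\]
Summing over $v$ and $o$ yields
\[
\sum_vH^2(Q,Q_v)\le C\gamma^2\sum_oQ(o)\log^{4/3}\frac1{Q(o)}+2NS^2e^{-L}.
\]
The last term is at most $1/T$. In the sum over $o$, the states with
$Q(o)\ge e^{-L}$ contribute at most $L^{4/3}$. The others contribute at most
$Se^{-L}L^{4/3}\le L^{4/3}$, because $x\log^{4/3}(1/x)$ is increasing on
$(0,e^{-L}]$.
\end{proof}

\section{Upper-bound constructions}

\subsection{Amplifiers}\label{app:amp}

\begin{proof}[Proof of Lemma~\ref{lem:amp}(a)]
\emph{Parameters.} Let $\Lambda:=\lceil C_1L\rceil$ for a large constant $C_1$,
and let $k_0:=\lfloor w/(8\Lambda^2)\rfloor$. The assumption on $w$ ensures
$k_0\ge\Lambda$. If $6\Lambda G\le k_0$, set $k:=\lceil6\Lambda G\rceil$ and
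$J:=0$. Otherwise set $k:=k_0$ and $J:=\lceil\log_2(6\Lambda G/k)\rceil$. Write
$h_j:=2^jk$. In both cases,
\[
k\le k_0,\qquad 6\Lambda G\le h_J\le12\Lambda G,\qquad
J\le\log_2(12G)\le4L\le\Lambda-1.
\]

\emph{Construction.} A level-$j$ interval $I$ is a closed interval of length
$2\Lambda(J-j)h_j$. Let $I^+$ be $I$ extended by $\Lambda h_j$ at each end. For
$j\ge1$, the two halves of $I^+$ are level-$(j-1)$ intervals. To \emph{round}
$x$ at level $j$, replace it by one of the adjacent multiples of $h_j$, chosen
at random with mean $x$. The routine $\Add_j(I)$ acts on an integer $x\in I$.
\begin{itemize}
\item $\Add_0(I)$ adds the next $k^2$ inputs to $x$, one at a time.
\item For $j\ge1$, $\Add_j(I)$ rounds $x$ at level $j$ and then does the
following four times. It reserves two consecutive time slots of length
$8^{j-1}k^2$, one for each half of $I^+$. Let $I'$ be the first half that
contains $x$. It runs $\Add_{j-1}(I')$ in the slot of $I'$, and rounds $x$ at
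level $j$ as soon as that call ends. Inputs in the other slot are ignored.
\end{itemize}
After each of its own additions or roundings, a call checks that $x\in I^+$. If
$x$ lies above $I^+$, the whole program halts with output $1$. If it lies below,
the program halts with output $-1$. The amplifier runs $\Add_J(\{0\})$ from
$x=0$. If it does not halt early, it outputs a random sign with mean
$\clip(x/(2\Lambda h_J))$, where $\clip$ is projection onto $[-1,1]$.

\emph{Length and states.} The length is $8^Jk^2$. This is $O(\Lambda^2G^2)$ in
the first parameter case, and $h_J^3/k_0=O(\Lambda^5G^3/w)$ in the second.

The round index determines the nested slots that contain the round, and hence
their intervals $I_J,\dots,I_0$. If the program has not halted, it stores the
level $j$ of its deepest unfinished call and the value $x$. If $j=0$, then
$x\in\mathbb Z\cap I_0^+$. If $j\ge1$, the call is ignoring inputs and
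$x\in h_j\mathbb Z\cap I_j^+$. Its subcall is still to come if the current slot
is the first of its pair, and has been made otherwise. Thus $(j,x)$ and the
round index determine how to continue. Including the two halted states, the
number of states in any round is at most
\[
2+\bigl(2\Lambda(J+1)+1\bigr)(k+J)\le2+6\Lambda^2k_0\le w.
\]

\emph{Response.} Assume $\theta\ge0$; the other case is symmetric. Whether an
input is used is decided before it is read, so the used inputs are i.i.d. The
order of additions and roundings does not depend on the intervals chosen. For
the analysis, continue this sequence of operations after an early halt, using
fresh inputs. Then $x$ equals $\theta$ times the number of additions so far,
plus a martingale.

A level-$j$ call contains $h_j^2$ additions, whose increments have range $2$.
For $1\le i\le j$, it contains $5\cdot4^{j-i}$ roundings, whose increments have
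conditional range at most $h_i$. The squares of these bounds sum to
$(4+5j)h_j^2$. Let $\mathcal G$ be the event that, throughout every call of
every level $j$, the martingale stays within $\Lambda h_j$ of its value at the
start of that call. There are at most $2\cdot4^J$ calls. The maximal
Azuma--Hoeffding inequality gives, for large $C_1$,
\[
\PP(\mathcal G^c)\le4^{J+1}\exp\bigl(-2\Lambda^2/(4+5J)\bigr)\le\delta^2/9.
\]

Write the final value of $x/(2\Lambda h_J)$ as $b+Z$, where
$b:=\theta h_J/(2\Lambda)\ge3G\theta$. Then $\E Z=0$, $\E Z^2\le1$, and
$|Z|\le1/2$ on $\mathcal G$. On $\mathcal G$ no call exits below its interval,
because the drift is nonnegative. An exit above gives output $1$. So on
$\mathcal G$ the conditional mean of $\sigma$ is at least $\clip(b+Z)$.

If $b\ge3/2$, this lower bound is $1$, and $\E\sigma\ge1-2\PP(\mathcal G^c)
\ge1-\delta$. If $b<3/2$, it is at least $b/3+Z$. Since
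$|\E Z\mathbf1_{\mathcal G}|=|\E Z\mathbf1_{\mathcal G^c}|
\le\PP(\mathcal G^c)^{1/2}$, we obtain
\[
\E\sigma\ge b/3-\PP(\mathcal G^c)^{1/2}-2\PP(\mathcal G^c)\ge G\theta-\delta.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}(b)]
Suppose an outer program with $w$ states and length $N$ is to read the outputs
of independent runs of an inner program with $w'$ states and length $N'$. For
each outer step, reserve one slot per outer state, and run the inner program in
the slot of the current outer state. During that slot, the round index
identifies the outer state. Before and after it, store the old or new outer
state with a flag. The composition has $2w+w'$ states and length $NwN'$.

Let $k\ge16$ be even. Consider the program that sums $k^2$ inputs, with
absorption at $\pm k$, and outputs a sign whose mean is the final sum divided by
$k$. For $0\le\theta\le1/k$, Kolmogorov's inequality bounds the probability of
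absorption within $k^2/4$ steps by $(k^2/4)/(3k/4)^2<1/2$. By Wald's identity,
the output mean is then at least $k\theta/8$. By monotone coupling, it is at
least $\min\{k\theta,1\}/8$ for every $\theta\ge0$. Negative $\theta$ is
symmetric.

Composing $J:=\lceil\log G/\log(k/8)\rceil$ such layers gives mean at least
$\min\{G\theta,1/8\}$. Follow them by $O(1+\log L)$ layers of majority of three.
Each maps a mean $x\in[0,1]$ to $(3x-x^3)/2\ge x$, and an error probability $p$
to at most $3p^2$. Together they raise $1/8$ to at least $1-\delta$. The result
is a $(G,\delta)$-amplifier with $O(kJ+1+\log L)$ states and length at most
$C(3k^3)^JL^C$. Take $k$ large in terms of $\varepsilon$.
\end{proof}

\subsection{Register policies}\label{app:register}

\begin{proof}[Proof of Lemma~\ref{lem:register}]
Let $N_i$ be the length of query $i$. Define deterministic offsets by
$o_0:=-z_0$ and $o_{i+1}:=o_i+N_i+1+g_i$. Batch $2i$ starts at time $o_i+z_i$,
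recovers $z_i$ from this time, and runs query $i$. Batch $2i+1$ starts at
$o_i+z_i+N_i$. It recovers $z_i$, computes $z_{i+1}$ from the boundary state,
and waits until time $o_{i+1}+z_{i+1}$. Its length is $1+g_i+z_{i+1}-z_i\ge1$,
and these lengths telescope. Batch $2Q$ plays the final action. If round $T$
arrives earlier, the schedule is cut off there.
\end{proof}

\paragraph{Access to the starting time.}
The updates in batch $2i$ read $\tau_{2i}$. This access can be removed. Our
policies use finitely many actions, and use each reward only through the random
sign of Section~\ref{sec:tests}. For each such action $x$ and each $\tau\le T$,
choose $x^{(\tau)}\in\X$ within $T^{-2}$ of $x$, with distinct points for
distinct pairs. In a batch starting at $\tau$, play $x^{(\tau)}$ in place of
$x$. The update can then recover $\tau$ from $A_t$. The mean of each sign
changes by at most $T^{-2}$, so the two runs can be coupled to have the same
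states with probability at least $1-1/T$. Expected regret changes by at most
$2$.

\subsection{Analysis of the two-scale policy}\label{app:policy}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Write $r=2^{-E}$. At most $T$ tests start within the horizon, so all of them are
correct with probability at least $1-1/T$. Failures add at most $1$ to expected
regret. It suffices to bound the regret of a complete schedule in which every
test is correct, followed by $T$ plays of the final action.

\emph{Invariants.} At all times,
\begin{equation}\label{eq:inv1}
\max\{f(x):\|x-y\|_\infty\le s/2\}\ge\lambda.
\end{equation}
Indeed, a positive test in step 2 exhibits a grid point $x$ with
$f(x)>\lambda+4r_p$. Either $x=x_P$ or $P$ has side $s$. In particular,
$\lambda\le f^\star$, and the condition $\lambda+4r_p\le1$ never blocks an
update.

We also claim that, at the end of phase $p$,
\begin{equation}\label{eq:inv2}
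f^\star\le\lambda+8r_p.
\end{equation}
This is trivial for $p=0$. By induction, $f^\star\le\lambda+16r_p$ throughout
phase $p$. Let $P$ contain a maximizer. Then $f(x_P)\ge\lambda-u$ for all
$u\ge s_p$, so $P$ passes screening. If both repetitions of step 2 are positive,
$\lambda$ rises by $8r_p$. If one is negative, all grid values in $P$ are below
$\lambda+6r_p$, and so $f^\star\le\lambda+7r_p$. Either way \eqref{eq:inv2}
follows.

\emph{Regret of the queries.} In phase $p$, the witness has gap at most
$16r_p+s/2\le17s_p$. A midpoint tested at accuracy $u<1$ has passed the test at
accuracy $2u$, so its gap is at most $6u+16r_p\le22u$. This bound is trivial for
$u=1$. Every point of a cell that passes screening has gap at most $20s_p$. The
queries of phase $p$, including those that play $y$, therefore have regret at
most
\[
Cs_p^{-d}\sum_{u\ge s_p\text{ dyadic}}u\,\cost(u)+Cs_pr_p^{-d}\cost(r_p)
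\le Cs_pr_p^{-d}\cost(r_p).
\]
Their total length is at most $Cr_p^{-d}\cost(r_p)$.

\emph{The register and waiting rounds.} Number the midpoints of all dyadic cells
from $0$, with coarser cells first. In phase $p$, use a mixed-radix encoding
with these digits, from most to least significant:
\begin{itemize}
\item the integer $\lambda/r_p\le1/r_p$;
\item the number of $y$, with radix $2s_p^{-d}$;
\item a flag for failed screening, with radix $2$;
\item the split-test counter, shifted to be nonnegative, with radix
$R_p:=2\lceil2\ell/r_p\rceil+1$.
\end{itemize}
The register is at most $C\ell r_p^{-2}s_p^{-d}$. On every path, the
contribution of the first two digits never decreases. Within a phase, $y$
changes only when $\lambda$ rises. At a phase change, $\lambda/r_p$ doubles and
no radix decreases. We may therefore take $g_i=1$ inside a split test, and
$g_i=2R_p$ at the last query of a split test or scan.

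Each cell has at most $p+3\le4/r_p$ split tests or scans. By
Lemma~\ref{lem:register}, the number of waiting rounds through phase $p$ is at
most twice the number of queries so far, plus $C_d\ell r_p^{-d-2}$. This is at
most $C_dr_p^{-d}\cost(r_p)$. The waiting rounds of phase $p$ have gap at most
$17s_p$. The whole phase thus has regret at most $C_ds_pr_p^{-d}\cost(r_p)$.
These bounds grow geometrically in $p$, and their sum is at most
$C_dsr^{-d}\cost(r)$.

\emph{Final search.} The cube of side $s$ centered at $y$ lies in $\X$. Let
$\mathcal N$ be its $r$-grid, and put $\lambda':=\lambda-r/2$. By
\eqref{eq:inv1}, $\max_{\mathcal N}f\ge\lambda'$. While $|\mathcal N|>1$, which
can happen only if $a=1$, do the following. Split $\mathcal N$ into
$\min\{S/2,|\mathcal N|\}$ equal groups. Scan the tests $(x,\lambda'-r,r)$ for
$x\in\mathcal N$, labeled by group. Keep the group returned, or the first group
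if none is returned, and lower $\lambda'$ by $2r$.

When the tests are correct, some test is positive, and the inequality
$\max_{\mathcal N}f\ge\lambda'$ is preserved. There are at most
$\lceil dE/(W-1)\rceil$ scans, so by \eqref{eq:inv2} the last point has gap at
most $C_d\ell r$. The scans use at most $2(s/r)^d\cost(r)$ pulls, each with gap
at most $9s$. Store each label as a new most significant digit. The register
then never decreases, and stays below $C_d\ell r^{-2}s^{-d}(s/r)^d$. The search
and its waiting rounds therefore cost at most $C_dsr^{-d}\cost(r)$.

This proves \eqref{eq:fixedscale}. The number of queries is at most
$CE(E+3)s^{-d}a^2\ell+dE$, which gives the stated number of batches.

\emph{Fewer batches when $s=a=1$.} Keep $y$ at the center of $\X$, and replace
the phases by the following estimation of $f^\star$. Start with $\lambda=0$ and
$u=1$, and maintain $\lambda\le f^\star\le\lambda+4u$. While $u>r$, define $k$
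and $u'$ by
\[
\log_2k:=\min\bigl\{W-3,\ \lceil\tfrac12\log_2(u/r)\rceil\bigr\},\qquad
u':=u/k.
\]
In one scan, for $j=4k-1,\dots,1$ in this order, run the tests
$(x,\lambda+(j+1)u',u')$ on the $u'$-grid of $\X$, with label $j$. Let $j$ be
the label returned, or $0$ if there is none.

Then $f^\star\ge\lambda+ju'$. Either $j=4k-1$, or every test with label $j+1$
was negative. In both cases $f^\star\le\lambda+(j+4)u'$. So replacing
$(\lambda,u)$ by $(\lambda+ju',u')$ preserves the invariant.

There are at most $C(\ell/W+\log\ell)$ steps. Since $k\le2u'/r$, a step uses at
most $4ku'^{-d}\cost(u')\le8r^{-d}\cost(u')$ pulls. These bounds sum to
$O(r^{-d}\cost(r))$. The register $\lambda/r$ is nondecreasing and at most $8/r$
on every path. At the end, \eqref{eq:inv1} and \eqref{eq:inv2} hold with $p=E$,
and the final search applies unchanged.

Choosing $k:=\min\{S/8,u/r\}$ instead gives $O(1+\ell/W)$ steps and
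$O(Sr^{-d}\cost(r))$ pulls. This proves the last claim.
\end{proof}

\section{Proof of the batch-complexity corollary}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
\emph{Upper bound.} If $S<C_d\ell^3$, take $B=T$ and use \eqref{eq:known2}. If
$W\ge C_d\ell$, take $B=\lceil C_d(\log\ell\vee T^{d/(d+2)}/W)\rceil$ and use
\eqref{eq:known}. Otherwise take $B=\lceil T^{d/(d+2)}\vee T/S^2\rceil$. Then
$\Phi_T\le C_dT^{\alpha_d}$. Also
$F_B(T^{-1/(d+2)})=T^{3/2}B^{-1/2}\le TS$, so $\Psi_T\le T^{\alpha_d}$. Apply
\eqref{eq:upper}.

\emph{Lower bound.} Let $B=\mathcal B_T(W)$. The third term of $\Phi_T$ forces
$BW=\widetilde\Omega_d(T^{d/(d+2)})$. It remains to treat the term $T/S^2$, and
we may assume $S^2\le T$. Then $W\le\ell$, so
$\bar B:=B\vee T^{d/(d+2)}=\widetilde O_d(B)$. By \eqref{eq:lower},
$\rho(B)\le r:=C_d\ell^8T^{-1/(d+2)}$. Since $\bar Br^d\ge1$,
\[
\bar B^{-1/2}r^{-3(d+2)/2}=F_{\bar B}(r)\le F_B(r)\le TS.
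\]
Hence $\bar B=\widetilde\Omega_d(T/S^2)$, and the same holds for $B$.
\end{proof}

\section{Proofs for very few bits}\label{app:small}

\begin{proof}[Proof of Theorem~\ref{thm:transition}(a)]
\citet{chrt} prove that a $\{0,1\}$-valued function computed by a program with
$w$ states and length $N\ge2$ has Fourier coefficients whose absolute values at
level $k\ge1$ sum to at most $(C\log N)^{wk}$. For $w=S+1$ and $N\le T^4$, this
is at most $\Lambda^k$, where $\Lambda:=(C\ell)^{S+1}$.

Use the hard family with $s=1$ and $V\equiv1$, so that rewards under the base
mean are fair bits. Assume $r\Lambda\le1/64$. Fix a batch and a final state. Let
this state have probability $\pi>0$ under the base mean and $\pi_v$ under
alternative $v$. Put
\[
m:=\min\bigl\{T^3,\ 1\vee\lfloor1/(4\pi)\rfloor\bigr\}.
\]
Consider the program that runs $m$ independent copies of the batch in
succession, and accepts if some copy ends in the chosen state. It has $S+1$
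states and length at most $T^4$. In the Fourier expansion of its acceptance
probability under $v$, only sets of coordinates perturbed by $v$ contribute. No
nonempty set contributes to two alternatives. Therefore
\[
\sum_v\bigl|(1-\pi_v)^m-(1-\pi)^m\bigr|\le\sum_{k\ge1}(2r\Lambda)^k
\le4r\Lambda<\tfrac18.
\]

If $m\ge2$, then $\pi\le1/(4m)$, and $(1-x)^m$ decreases at rate at least $m/2$
on $[0,1/(2m)]$. Each summand on the left is then at least
$\min\{m|\pi_v-\pi|/2,\,1/8\}$. This is also true for $m=1$. It follows that
\[
\sum_v|\pi_v-\pi|\le8r\Lambda/m\le\max\{64r\Lambda\pi,\ T^{-3}\},
\]
and hence $\sum_v(\sqrt{\pi_v}-\sqrt\pi)^2\le2^{12}r^2\Lambda^2\pi+T^{-3}$.

Summing over final states shows that Lemma~\ref{lem:visits} applies with
$\eta\equiv2^{12}r^2\Lambda^2+1/T$ and $n=T/2$. Let $r$ be the largest dyadic
number at most $c_dB^{-1/(d+2)}/\Lambda$. For small $c_d$, we have
$r\Lambda\le1/64$, $K\ge2$ and $4B\eta/K\le1/64$. At most one neighborhood
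receives more than $T/2$ visits. So $1/2\le2\mathcal R/(Tr)+1/8$, which is the
claimed lower bound. The matching upper bound follows from \eqref{eq:known2},
since additional bits can be ignored.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}(b)]
Let $\rho_1$ solve $F_B(\rho_1)=T$, so that the claimed rate is $T\rho_1$. Since
$S=T^{o(1)}$, we have $\rho(B)=T^{-o(1)}\rho_1$. The lower bound follows from
\eqref{eq:lower}.

For the upper bound, fix $\varepsilon>0$. For large $T$,
Lemma~\ref{lem:amp}(b) gives \eqref{eq:chi} with
$\chi=C_\varepsilon\ell^CT^\varepsilon S$. By the last statement of
Lemma~\ref{lem:upper}, the bound \eqref{eq:general} holds with an extra factor
$S$ whenever $BW\ge C_d\ell$. Either $B\rho_1^d\le1$ or
$B\rho_1^{d+2}=(B/T)^{2/3}\le1$. In both cases,
\[
F^0_B(\rho_1)=T\rho_1(1\vee B\rho_1^d)^{1/2}\le T,
\]
so $\rho_0(B)\le\rho_1$. Thus $\RR(B,W)\le T^{1+\varepsilon+o(1)}\rho_1$ for
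every $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The lower bound is in \eqref{eq:known2}. The upper bound is trivial for
$S\le C_d$, so assume that $S$ is larger. Let $r$ be the smallest dyadic number
with $r^{-d}\le S/2$. By Lemma~\ref{lem:amp}(a), there is a
$(1/r,r^{d+2})$-amplifier with $S/2$ states and length at most $C_dr^{-4}$.

The first batch is one scan that uses this amplifier. For
$\lambda=1,1-r,\dots,0$ in this order, it runs the tests $(x,\lambda,r)$ on the
$r$-grid of $\X$, with label $x$. The second batch plays the label returned, or
an arbitrary action if there is none.

There are at most $2r^{-d-1}$ tests, so all are correct with probability at
least $1-r$. Suppose that they are, and that the first positive test is
$(x,\lambda,r)$. Then $f(x)>\lambda-r$. Either $\lambda=1$, or all tests at
$\lambda+r$ were negative. Hence $f^\star\le\lambda+3r$, and $x$ has gap at most
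$4r$. If no test is positive, then $f^\star\le2r$.

Finally, $r^{-d-6}\le S^7\le T^{7/8}$, so the first batch has length at most
$C_dr^{-d-5}\le Tr$. Expected regret is at most $6Tr\le C_dTS^{-1/d}$.
\end{proof}

\end{document}
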